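# Vector Equilibrium Problems on Sparse Dense Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** László's existence theorem for weak vector equilibria imposes convexity and a diagonal condition only on a self-segment-dense subset $D$ of a compact convex set $K$. We determine how sparse $D$ can be if the theorem is to remain true. Let $K$ be any infinite dimensional compact convex subset of a Hausdorff locally convex space, and let $\phi(n)\ge n$. The theorem holds for some dense set with at most $\phi(n)$ points in each affine subspace of dimension $n-1$ if and only if $\liminf \phi(n)/n>1$. In particular, $D$ need not contain three collinear points. If the semicontinuity hypothesis outside $D$ is dropped and the equilibrium condition is tested only on $D$, the criterion becomes $\phi(n)/n\to\infty$. For metrizable $K$ the sets can be chosen $\sigma$-compact. For the corresponding theorem on strong vector equilibria, we show that self-segment-denseness is necessary.

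## 1. Introduction

Ky Fan's minimax inequality [5] is the basic existence result for equilibrium problems, and much work has gone into weakening its hypotheses. One line of this work requires them only on a dense part of the domain. We study how small that part can be.

Let $X$ and $Z$ be real Hausdorff locally convex spaces, let $K\subseteq X$ be nonempty, convex and compact, let $C\subseteq Z$ be a convex pointed cone, and let $f:K\times K\to Z$. When $\operatorname{int}C\ne\emptyset$, the *weak vector equilibrium problem* [1] asks for $x_0\in K$ with
$$f(x_0,y)\notin-\operatorname{int}C\quad\text{for all }y\in K. \tag{1.1}$$
The *strong vector equilibrium problem* asks for $x_0\in K$ with
$$f(x_0,y)\notin-C\setminus\{0\}\quad\text{for all }y\in K. \tag{1.2}$$

A dense set $D\subseteq K$ is *self-segment-dense* if $D\cap[a,b]$ is dense in $[a,b]$ for all $a,b\in D$. László proved the following result, whose scalar case is due to László and Viorel [14].

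**Theorem 1.1** ([12, Theorem 3.1]). *Let $\operatorname{int}C\neq\emptyset$ and let $D$ be self-segment-dense in $K$. Problem (1.1) has a solution provided that*

- (i) *$f(\cdot,y)$ is $C$-upper semicontinuous on $K$ for each $y\in D$;*
- (ii) *$f(x,\cdot)$ is $C$-upper semicontinuous at every point of $K\setminus D$ for each $x\in K$;*
- (iii) *$f(x,\cdot)$ is $C$-convex on $D$ for each $x\in D$;*
- (iv) *$f(x,x)\notin-\operatorname{int}C$ for each $x\in D$.*

Both proofs in [12] use the fact that $D$ is dense in every polytope with vertices in $D$. So does the extension by Hung [8]. Denseness alone is insufficient, as the unit sphere in the weakly compact unit ball of $\ell_2$ shows [12, 14]. Related notions include Luc's segment-dense sets [15] and the variants in [9, 10]. The neighbouring question of which dense sets determine a lower semicontinuous convex function is studied in [2, 13].

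To measure the size of $D$, put
$$N_D(n)=\sup\{|D\cap A| : A\subseteq X\text{ is an affine subspace of dimension } n-1\}\in\mathbb N\cup\{\infty\}.$$
Suppose that $K$ is infinite dimensional. Every dense subset has $N_D(n)\ge n$, while self-segment-dense and segment-dense sets already have $N_D(2)=\infty$. We locate the exact threshold between these extremes.

For each $\varepsilon>0$ we construct a dense set with $N_D(n)\le(1+\varepsilon)n$ for all $n$, for which (i)–(iv) still imply the solvability of (1.1). The same set works for all $Z$, $C$ and $f$, although it meets every polytope in finitely many points. In contrast, every dense set with $\liminf N_D(n)/n=1$ carries a scalar counterexample.

In [12], hypothesis (ii) serves only to pass from $y\in D$ to $y\in K$. On sparse sets it has a second role, because it brings the Baire category theorem into play. If (ii) is dropped and the conclusion is required only for $y\in D$, then linear growth of $N_D$ becomes impossible, while every superlinear bound $\phi(n)\ge n$ can still be met.

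Section 2 collects the tools. Section 3 contains the two constructions and the matching lower bounds, which are combined in Corollary 3.5. In Section 4 we show that the existence theorem of [12] for (1.2) extends to no dense set beyond the self-segment-dense ones. Section 5 gives an application to vector variational inequalities.

## 2. Preliminaries

In Sections 2 and 3, the compact convex set $K$ is **infinite dimensional**. We write $\mathbb N=\{1,2,\dots\}$, denote the Cantor set by $\Delta$, and let $B$ be the closed unit ball of $\ell_2$ with the weak topology. For finite $S\subseteq X$, let $\operatorname{rk}S=\dim\operatorname{span}(S\times\{1\})$ be its affine rank. This rank is subadditive, $\dim\operatorname{span}S\le\operatorname{rk}S$, and
$$N_D(n)=\sup\{|S|:S\subseteq D\text{ finite},\ \operatorname{rk}S\le n\}.$$

We use the conventions of [12]. A map $F:K\to Z$ is *$C$-upper semicontinuous* at $x$ if, for every $k\in\operatorname{int}C$, we have $F(u)\in F(x)+k-\operatorname{int}C$ for all $u$ in some neighbourhood of $x$ in $K$. Replacing $\operatorname{int}C$ by $C\setminus\{0\}$ in both places defines *strong $C$-upper semicontinuity*. The map is *$C$-convex on $D$* if $\sum\lambda_iF(y_i)-F(y)\in C$ whenever $y\in D$ is a finite convex combination $\sum\lambda_iy_i$ of points $y_i\in D$. For real functions we always take $C=[0,\infty)$.

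**Definition 2.1.** A dense set $D\subseteq K$ is *admissible* if (1.1) has a solution for every $Z$, every convex pointed cone $C$ with nonempty interior, and every $f$ satisfying (i)–(iv). It is *freely admissible* if (i), (iii) and (iv) alone always yield an $x_0\in K$ with $f(x_0,y)\notin-\operatorname{int}C$ for all $y\in D$.

**Remark 2.2.** It suffices to test both properties on real functions. Indeed, (iv) excludes $C=Z$. Fix $e\in\operatorname{int}C$ and consider the scalarization $\chi(z)=\inf\{t:te-z\in C\}$ of [6]. It is finite, sublinear and nondecreasing for the order of $C$. Moreover, $\chi(z+te)=\chi(z)+t$, and $\chi(z)<0$ exactly when $z\in-\operatorname{int}C$. Thus $\chi\circ f$ inherits each of (i)–(iv) and has the same solutions as $f$.

For real $f$, condition (ii) and denseness extend the inequality $f(x_0,\cdot)\ge0$ from $D$ to $K$. In particular, freely admissible sets are admissible.

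We shall use the following known results.

- **Fan's lemma** [4]. Let $G(y)\subseteq K$, $y\in D$, be closed sets with $\operatorname{co}F\subseteq\bigcup_{y\in F}G(y)$ for all finite $F\subseteq D$. Then $\bigcap_{y\in D}G(y)\ne\emptyset$.
- **The Rado–Horn theorem** [7, 17]. If every finite subset $S$ of a set of vectors satisfies $|S|\le m\dim\operatorname{span}S$, then the set is a union of $m$ linearly independent sets. The infinite case follows from the finite one by compactness.
- **A theorem of Mycielski** [16]. The interval $[1,2]$ contains a homeomorphic copy of $\Delta$ that is algebraically independent over $\mathbb Q$.
- **Continuity of convex functions.** A real convex function on an open convex subset of a normed space is continuous if it is bounded above near one point.

The first lemma replaces denseness in polytopes.

**Lemma 2.3.** *Let $D$ be dense in $K$ and let $f:K\times K\to\mathbb R$ satisfy (i), (iii) and (iv). Suppose that no $x\in K$ satisfies $f(x,\cdot)\ge0$ on $D$. Then there are $p\in\operatorname{co}D$, a nonempty set $D'\subseteq D$ and convex functions $h_x:\operatorname{co}D\to\mathbb R$, $x\in D'$, such that*

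- (a) *$h_x(y)\le\max\{f(x,y),0\}$ for all $y\in D$;*
- (b) *the convex function $g=\sup_{x\in D'}h_x$ is finite on $\operatorname{co}D$;*
- (c) *if $z_j\in\operatorname{co}D$ and $(1-\frac1j)p+\frac1jz_j\in D$ for all $j\in\mathbb N$, then $g(z_j)\to+\infty$.*

*Proof.* The closed sets $\{x\in K:f(x,y)\ge0\}$, $y\in D$, have empty intersection. By Fan's lemma there are a finite $F\subseteq D$ and $p\in\operatorname{co}F$ with $f(p,y)<0$ for all $y\in F$. By (i), there are $\eta>0$ and a neighbourhood $U$ of $p$ in $K$ with $f\le-\eta$ on $U\times F$. Put $D'=U\cap D$. For $x\in D'$ and $z\in\operatorname{co}D$, define
$$h_x(z)=\inf\sum_i\lambda_i\max\{f(x,y_i),-\eta\},$$
where the infimum runs over all representations $z=\sum_i\lambda_iy_i$ as a finite convex combination of points of $D$.

Each $h_x$ is real and convex, satisfies (a), and has $h_x(p)=-\eta$. Conditions (iii) and (iv) give $h_x(x)\ge f(x,x)\ge0$. Hence $g(p)=-\eta$ and $g\ge0$ on $D'$.

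For $y\in D$, the upper semicontinuous function $f(\cdot,y)$ is bounded above on $K$. So $g$ is finite on $D$, and (b) follows by convexity.

The points $d_j=(1-\frac1j)p+\frac1jz_j$ in (c) converge to $p$, since $K$ is bounded. For large $j$ they lie in $D'$, and then
$$0\le g(d_j)\le-\Big(1-\frac1j\Big)\eta+\frac1jg(z_j).$$
Thus $g(z_j)\ge(j-1)\eta$. ∎

The next two lemmas supply independent directions.

**Lemma 2.4.** *For every separable metrizable space $\Omega$ there is a norm continuous map $b:\Omega\to B$ such that the family $(b(\omega))_{\omega\in\Omega}$ is linearly independent.*

*Proof.* Embed $\Omega$ in a compact metric space $H$. Choose a dense sequence $(\varphi_n)$ in the unit ball of the space of continuous functions on $H$, and put $b(\omega)=(2^{-n}\varphi_n(\omega))_n$. A relation $\sum a_ib(\omega_i)=0$ with distinct $\omega_i$ gives $\sum a_i\varphi(\omega_i)=0$ for every continuous $\varphi$. Hence all $a_i$ vanish. ∎

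**Lemma 2.5.** *There are a set $\Sigma$ with $|\Sigma|\ge|K|$, continuous affine maps $J_\sigma:B\to K$, and linear, possibly discontinuous maps $\pi_\sigma:X\to\ell_2$, for $\sigma\in\Sigma$, with the following properties.*

- (a) *$\pi_\sigma J_\sigma u=u$ for all $u\in B$.*
- (b) *The set $\operatorname{supp}A=\{\sigma:\pi_\sigma\text{ does not vanish on }A\}$ is finite whenever $A$ is a singleton or one of the sets $J_\tau(B)$.*

*Proof.* We use the branches of a tree, in the spirit of Lacey's argument [11].

Since $K-K$ is compact, convex and symmetric, it is the closed unit ball of a Banach space $E=\operatorname{span}(K-K)$, which embeds continuously in $X$. Let $\lambda$ be the least cardinality of a norm dense subset of $E$. Then $|K|\le|E|\le\lambda^{\aleph_0}$.

As $E$ is infinite dimensional, fewer than $\lambda$ vectors never span a dense subspace. Riesz's lemma therefore gives a well-ordered family of $\lambda$ unit vectors, each at distance at least $1/2$ from the span of its predecessors. Any $r$ distinct members satisfy
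$$\max_i|a_i|\le3^r\Big\|\sum_{i=1}^ra_ix_i\Big\|_E. \tag{2.1}$$
Indeed, list them in increasing order and let $S_k$ be the partial sums. Then $|a_k|\le2\|S_k\|_E$, whence $\|S_{k-1}\|_E\le3\|S_k\|_E$, and (2.1) follows.

Reindex the family as $(x_s)$, where $s$ runs over the nonempty finite sequences of elements of $\lambda$. Write $x_s=p_s-q_s$ with $p_s,q_s\in K$. Let the numbers $\delta_n$ be proportional to $2^{-n^2}$ and have sum $1$, and let $\nu:\mathbb N\to\mathbb N$ take every value infinitely often. For $\sigma\in\Sigma=\lambda^{\mathbb N}$ and $u\in\ell_2$, put
$$c_\sigma=\frac12\sum_n\delta_n(p_{\sigma|n}+q_{\sigma|n}),\qquad T_\sigma u=\frac12\sum_n\delta_nu_{\nu(n)}x_{\sigma|n}.$$
For $u\in B$, the point $c_\sigma+T_\sigma u$ is a countable convex combination of points of $K$, so it lies in $K$. It depends continuously on $u\in B$, by uniform convergence.

Suppose that $\sum_{i=1}^kT_{\sigma_i}u^i=0$ with distinct $\sigma_i$. Collect terms to write this as $\sum_sa_sx_s=0$. The part of the sum over sequences of length at most $n$ has at most $kn$ terms. It equals minus the tail, so its norm is $O(2^{-n^2})$. By (2.1), each fixed coefficient satisfies $|a_s|=O(3^{kn}2^{-n^2})$ as $n\to\infty$, and therefore vanishes. For large $n$ the sequences $\sigma_i|n$ are distinct, so $u^i_{\nu(n)}=0$. By the choice of $\nu$, every $u^i$ is zero.

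Thus the maps $T_\sigma$ are injective, and there is an algebraic decomposition $X=X_0\oplus\bigoplus_\sigma T_\sigma(\ell_2)$. Let $\pi'_\sigma:X\to\ell_2$ be the corresponding coordinate maps. Choose a linear isometry $R_\sigma$ of $\ell_2$ into itself whose range is orthogonal to $\pi'_\sigma c_\sigma$, and put
$$J_\sigma u=c_\sigma+T_\sigma R_\sigma u,\qquad\pi_\sigma=R_\sigma^*\pi'_\sigma.$$
Then (a) holds, every point has finite support, and $\operatorname{supp}J_\tau(B)\subseteq\{\tau\}\cup\operatorname{supp}\{c_\tau\}$. ∎

Our sets will be assembled from copies of a single configuration in $B$.

**Definition 2.6.** A *pattern* consists of a $\sigma$-compact set $M\subseteq B$ and $\sigma$-compact sets $V_j\subseteq\Delta\times\operatorname{co}M$, $j\in\mathbb N$, each of which projects onto $\Delta$. Its *vector family* has one member $u$ for every $u\in M$, and one member $v$ for every triple $(j,s,v)$ with $(s,v)\in V_j$. The pattern is *$\psi$-sparse* if every finite subfamily whose linear span has dimension $r$ has at most $\psi(r)$ members.

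**Lemma 2.7.** *Let $\psi:\mathbb N\cup\{0\}\to\mathbb N\cup\{0\}$ be superadditive, and let $(M,(V_j))$ be a $\psi$-sparse pattern. There is a dense set $D\subseteq K$ with $N_D\le\psi$ and the following property. For every $p\in\operatorname{co}D$ there are $s\in\Delta$ and a continuous affine injection $J:B\to K$ such that*
$$J(M)\subseteq D,\qquad\Big(1-\frac1j\Big)p+\frac1jJv\in D\quad\text{whenever }(s,v)\in V_j. \tag{2.2}$$
*If $K$ is metrizable, $D$ can be chosen $\sigma$-compact.*

*Proof.* Let $P\subseteq K$ be a nonempty compact metrizable set with finite support, and fix a continuous surjection $\theta:\Delta\to P$. For $\sigma\in\Sigma$, define the *block*
$$A(P,\sigma)=J_\sigma(M)\cup\bigcup_j\Big\{\Big(1-\frac1j\Big)\theta(s)+\frac1jJ_\sigma v:(s,v)\in V_j\Big\}.$$
It is a $\sigma$-compact subset of $K$ with finite support, and its closure contains $P$. Any set $D$ containing it satisfies (2.2) at every $p\in P$.

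We take for $D$ the union of a well-ordered sequence of blocks $A_\xi=A(P_\xi,\sigma_\xi)$, chosen so that
$$\sigma_\xi\notin\operatorname{supp}\Big(P_\xi\cup\bigcup_{\zeta<\xi}A_\zeta\Big). \tag{2.3}$$
Such a choice is possible as long as fewer than $|K|$ blocks have been used, because $|K|$ is uncountable and $|\Sigma|\ge|K|$.

In general, let the $P_\xi$ enumerate the singletons of $K$ in order type $|K|$.

If $K$ is metrizable, proceed instead in a sequence of rounds, each adding countably many blocks. In the first round, use the singletons of a countable dense subset of $K$. The convex hull of finitely many blocks is $\sigma$-compact and has finite support. Hence, after each round, the convex hull of all existing blocks is a countable union of compact sets with finite support. Use these as the sets $P_\xi$ of the next round. The resulting set $D$ is $\sigma$-compact.

In both cases the union of the $P_\xi$ is dense in $K$ and contains $\operatorname{co}D$. This gives denseness and (2.2).

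Finally, let $S\subseteq D$ be finite, and partition it into sets $S_\xi\subseteq A_\xi$. By (2.3) and Lemma 2.5(a), the map $\pi_{\sigma_\xi}$ sends the points of $S_\xi$ to nonzero multiples of distinct members of the vector family. So $|S_\xi|\le\psi(r_\xi)$, where $r_\xi=\dim\operatorname{span}\pi_{\sigma_\xi}(S_\xi)$. The same map annihilates all earlier blocks. Adding $S_\xi$ to the earlier parts of $S$ therefore increases the dimension of the span by at least $r_\xi$, and so
$$\sum_\xi r_\xi\le\dim\operatorname{span}S\le\operatorname{rk}S.$$
Since $\psi$ is superadditive, and hence nondecreasing, $|S|\le\sum_\xi\psi(r_\xi)\le\psi(\operatorname{rk}S)$. ∎

## 3. Sparse Sets and the Weak Vector Equilibrium Problem

We first construct sparse admissible and freely admissible sets, and then show that neither construction can be improved. The main construction is the following.

**Theorem 3.1.** *Let $K$ be an infinite dimensional compact convex subset of a Hausdorff locally convex space, and let $m\in\mathbb N$. There is an admissible set $D\subseteq K$ with*
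$$N_D(n)\le n+\lfloor n/m\rfloor\quad\text{for all }n\in\mathbb N.$$
*In particular, any $m$ distinct points of $D$ are affinely independent. If $K$ is metrizable, $D$ can be chosen $\sigma$-compact.*

*Proof.* **The pattern.** Write $\ell_2=Y_0\oplus Y_1$ as an orthogonal sum of closed infinite dimensional subspaces. Let $Q$ be the closed ball of radius $1/2$ about $0$ in $Y_0$, with its compact metrizable weak topology. Lemma 2.4 and rescaling give two continuous, linearly independent families
$$v(s,j)\in\tfrac1jQ\qquad(s\in\Delta,\ j\in\mathbb N),$$
$$w_i(u,k)\in Y_1,\quad\|w_i(u,k)\|\le\tfrac1{2mk}\qquad(u\in Q,\ k\in\mathbb N,\ 1\le i\le m).$$
Put $w_0=-(w_1+\dots+w_m)$ and
$$M=\{u+w_i(u,k):u\in Q,\ k\in\mathbb N,\ 0\le i\le m\},\qquad V_j=\{(s,v(s,j)):s\in\Delta\}.$$
Call the $m+1$ vectors of $M$ belonging to a fixed pair $(u,k)$ a *group*. They have barycentre $u$ and lie within distance $1/(2k)$ of $u$. Thus $M\subseteq B$ and $Q\subseteq\operatorname{co}M$. The set $M$ is a countable union of continuous images of $Q$, so we have a pattern.

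Consider a finite subfamily with $a$ vectors $v(s,j)$ and $a_l$ vectors from the $l$-th group, and let $r$ be the dimension of its span. Any $m$ of the vectors $w_0(u,k),\dots,w_m(u,k)$ are independent, and the spans of these vectors for different pairs $(u,k)$ form a direct sum. The projection onto $Y_1$ annihilates the independent vectors $v(s,j)$. Hence
$$r\ge a+\sum_l\min\{a_l,m\}.$$
If the subfamily contains exactly $e$ complete groups, it follows that $me\le r$ and that it has at most $r+e$ members. So the pattern is $\psi$-sparse for the superadditive function $\psi(r)=r+\lfloor r/m\rfloor$. Let $D$ be given by Lemma 2.7.

**Admissibility.** Let a real function $f$ satisfy (i)–(iv), and suppose that (1.1) has no solution. By Remark 2.2, Lemma 2.3 applies and gives $p$, $D'$, $h_x$ and $g$. Choose $s$ and $J$ for $p$ as in (2.2). Then $J(Q)\subseteq\operatorname{co}D$.

Let $O$ be the open ball of radius $1/2$ about $0$ in $Y_0$, now with the norm topology. Since $D$ meets every line in a finite set and $J$ is an affine injection, there is $u_0\in O$ with $Ju_0\notin D$.

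Fix $x\in D'$. By (ii) at $Ju_0$ and the continuity of $J$, there are $R\ge0$ and $\delta>0$ such that
$$f(x,Jz)\le R\quad\text{whenever }z\in B,\ \|z-u_0\|<2\delta.$$
Let $u\in O$ with $\|u-u_0\|<\delta$, and take $k>1/\delta$. Then $Ju$ is the barycentre of the points $J(u+w_i(u,k))\in D$, and $f(x,\cdot)\le R$ at each of them. Lemma 2.3(a) and convexity give $h_x(Ju)\le R$. The convex function $h_x\circ J$ is therefore bounded above near $u_0$, and hence continuous on $O$.

It follows that $g\circ J$ is lower semicontinuous on $O$. It is also finite and convex. By Baire's theorem, one of the relatively closed sets $\{u\in O:g(Ju)\le n\}$ has an interior point, so $g\circ J$ is continuous on $O$.

Since $v(s,j)\to0$ in norm, the sequence $g(Jv(s,j))$ is bounded. By (2.2), this contradicts Lemma 2.3(c) with $z_j=Jv(s,j)$. ∎

Without (ii), we replace the Baire argument by a pigeonhole argument. This costs an unbounded factor in $N_D$, but the factor may grow arbitrarily slowly.

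**Theorem 3.2.** *Let $K$ be as in Theorem 3.1. Let $\phi:\mathbb N\to\mathbb N$ satisfy $\phi(n)\ge n$ for all $n$ and $\phi(n)/n\to\infty$. There is a freely admissible set $D\subseteq K$ with $N_D\le\phi$. If $K$ is metrizable, $D$ can be chosen $\sigma$-compact.*

*Proof.* Choose positive integers $k_1<k_2<\cdots$ such that $\phi(n)\ge(j+1)n$ for $n\ge k_j$. The function
$$\psi(r)=r\big(1+|\{j:k_j\le r\}|\big)$$
is superadditive, and $\psi\le\phi$ on $\mathbb N$.

**The pattern.** Put $\Lambda=\Delta\times\Delta^{\mathbb N}$, and let $\Omega$ be the disjoint union of $\Delta$ and $\Lambda$. Take $b:\Omega\to B$ from Lemma 2.4 and put $M=b(\Omega)$.

The space $\Lambda\times\mathbb N^2$ embeds in the Cantor set. By Mycielski's theorem, there is a continuous injection $t:\Lambda\times\mathbb N^2\to[1,2]$ with algebraically independent range. Whenever $\omega=(s,\alpha)\in\Lambda$ and $\alpha_1,\dots,\alpha_{k_j}$ are distinct, define
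$$v(\omega,j)=\frac{b(\omega)+\sum_{i=1}^{k_j}t(\omega,j,i)\,b(\alpha_i)}{1+\sum_{i=1}^{k_j}t(\omega,j,i)}\in\operatorname{co}M. \tag{3.1}$$
Let $V_j$ consist of the resulting pairs $(s,v(\omega,j))$. It projects onto $\Delta$. It is $\sigma$-compact, being a continuous image of an open subset of $\Lambda$.

**Sparseness.** Consider a finite subfamily whose span has dimension $r$. Call $v(\omega,j)$ *short* if $k_j\le r$, and *long* otherwise. Vectors (3.1) with pairwise distinct $\omega$ are independent, so at most $r$ values of $\omega$ occur among them. Hence there are at most $r\,|\{j:k_j\le r\}|$ short members.

It remains to show that there are at most $r$ other members. We use the familiar link between generic matrices and distinct representatives (see [3]). Suppose that there are $r+1$ of them, consisting of $a$ vectors from $M$ and $r+1-a$ long vectors. Each long vector involves at least $r+1$ vectors $b(\gamma)$ with $\gamma\in\Delta$. We can therefore assign to each long vector, in turn, a vector $b(\gamma)$ occurring in it, so that the assigned vectors differ from one another and from the $a$ chosen vectors of $M$.

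Form the square matrix of the coefficients of the assigned vectors in the numerators of the long vectors. Its diagonal entries are nonzero, and its nonzero entries are distinct values of $t$. By algebraic independence, its determinant is nonzero. So the long vectors are independent modulo the span of the $a$ chosen vectors of $M$. This gives $r+1$ independent vectors, a contradiction.

Thus the pattern is $\psi$-sparse. Let $D$ be given by Lemma 2.7.

**Free admissibility.** If $D$ is not freely admissible, take $p$ and $g$ from Lemma 2.3, and $s$ and $J$ from (2.2). As $\Delta$ is uncountable, there is $R$ such that $g(Jb(\gamma))\le R$ for infinitely many $\gamma\in\Delta$. Let $\alpha$ be a sequence of distinct such points, and put $\omega=(s,\alpha)$. Then $v(\omega,j)$ is defined for every $j$, and convexity gives
$$g(Jv(\omega,j))\le\max\{R,\,g(Jb(\omega))\}\quad\text{for all }j.$$
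By (2.2), this contradicts Lemma 2.3(c). ∎

We turn to the lower bounds. They begin with a counting lemma.

**Lemma 3.3.** *Suppose that $\liminf N_D(n)/n\le c<\infty$. Then $D$ meets every finite dimensional affine subspace in a finite set. Moreover, there is a countable $D_0\subseteq D$ such that $|S|\le c\operatorname{rk}S$ for all finite $S\subseteq D\setminus D_0$.*

*Proof.* The first claim holds because $N_D$ is nondecreasing. For the second, take a maximal family of pairwise disjoint finite sets $S\subseteq D$ with $|S|>c\operatorname{rk}S$. If it were uncountable, infinitely many members would have the same size $a$ and the same rank $r$. Subadditivity of the rank would give $N_D(n)\ge a\lfloor n/r\rfloor$ for all $n$, and so $\liminf N_D(n)/n\ge a/r>c$. Hence the family is countable, and we let $D_0$ be its union. ∎

**Theorem 3.4.** *Let $K$ be as in Theorem 3.1 and let $D$ be dense in $K$.*

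- (a) *If $D$ is countable and meets every finite dimensional affine subspace in a finite set, then $D$ is not admissible.*
- (b) *If $\liminf N_D(n)/n\le1$, then $D$ is not admissible.*
- (c) *If $\liminf N_D(n)/n<\infty$, then $D$ is not freely admissible.*

*Proof.* In all three cases, $D$ meets every finite dimensional affine subspace in a finite set. Take a line $L$ through two points of $D$, and let $a,b$ be consecutive points of $D\cap L$. After a translation, $a=-b$. Choose a continuous linear functional $\ell$ with $\ell(b)=1$. Then $|\ell|\ge1$ on $D\cap L$.

We first note the following fact.

> $(*)$ For every countable $D_1\subseteq D\setminus L$ there are continuous linear functionals $\ell_z$, $z\in D_1$, vanishing on $L$, with $\ell_z(z)=1$, such that each $y\in W=\operatorname{span}(L\cup D_1)$ has $\ell_z(y)\ne0$ for only finitely many $z$.

To see this, write $W$ as the union of finite dimensional subspaces $L=W_0\subseteq W_1\subseteq\cdots$. For $z\in D_1\cap(W_k\setminus W_{k-1})$, the Hahn–Banach theorem gives $\ell_z$ vanishing on $W_{k-1}$ with $\ell_z(z)=1$. If $y\in W_k$ and $\ell_z(y)\ne0$, then $z$ belongs to the finite set $D\cap W_k$.

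**(a)** Apply $(*)$ to $D_1=D\setminus L$, put $\ell_x=0$ for $x\in K\setminus D_1$, and define
$$f(x,y)=\ell(x)\ell(y)-1+|\ell_x(y)|.$$
For $y\in D$, the last term is a nonnegative function of $x$ that vanishes outside a finite set. It is therefore upper semicontinuous, which gives (i). Each $f(x,\cdot)$ is continuous and convex on $K$, which gives (ii) and (iii). Condition (iv) holds because $\ell(x)^2\ge1$ on $D\cap L$ and $\ell_x(x)=1$ on $D\setminus L$. But $f(x,a)+f(x,b)=-2$ for every $x\in K$, so there is no solution.

**(b)** By (a), we may assume that $D$ is uncountable. Lemma 3.3 with $c=1$ shows that $D\setminus D_0$ is affinely independent. Extend it to a maximal affinely independent set $I\subseteq D$. The countable set $D\setminus I$ lies in the affine hull of a countable set $I_0\subseteq I$. Choose distinct $y_1,y_2\in I\setminus I_0$. The barycentric coordinate of $y_i$ with respect to $I$ is an affine function, and its restriction to $D$ is the indicator function of $\{y_i\}$. Define
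$$f(x,y)=\begin{cases}-1,&y\in\{y_1,y_2\}\text{ and }x\ne y,\\0,&\text{otherwise.}\end{cases}$$
Condition (i) holds since singletons are closed. Condition (ii) holds since $f\le0$ and $f(x,y)=0$ for $y\notin D$. On $D$, each $f(x,\cdot)$ agrees with an affine function, which gives (iii). Finally, $f(x,x)=0$. For each $x$, at least one of $f(x,y_1)$ and $f(x,y_2)$ equals $-1$, so there is no solution.

**(c)** Apply Lemma 3.3 with an integer $c=m$. The Rado–Horn theorem, applied in $X\times\mathbb R$, shows that $D\setminus D_0$ is a union of affinely independent sets $I_1,\dots,I_m$.

The intersection of $\operatorname{span}(I_i\times\{1\})$ with the plane $L\times\mathbb R$ lies in $\operatorname{span}(F_i\times\{1\})$ for some finite $F_i\subseteq I_i$. Hence $I_i\setminus F_i$ is linearly independent modulo $L$. There is thus a linear functional $\mu_i$ on $X$, possibly discontinuous, that vanishes on $L$ and equals $1$ on $I_i\setminus F_i$.

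Apply $(*)$ to $D_1=(D_0\cup F_1\cup\dots\cup F_m)\setminus L$, and let $\Pi$ be a linear projection of $X$ onto $W$. Then
$$q(y)=\sum_{i=1}^m|\mu_i(y)|+\sum_{z\in D_1}|\ell_z(\Pi y)|$$
is a finite seminorm on $X$, with $q=0$ on $L$ and $q\ge1$ on $D\setminus L$. The function
$$f(x,y)=\ell(x)\ell(y)-1+q(y)$$
is continuous in $x$, convex in $y$, and satisfies $f(x,x)\ge0$ on $D$. So (i), (iii) and (iv) hold. However, $a,b\in D$ and $f(x,a)+f(x,b)=-2$ for every $x\in K$. ∎

Together, these results determine both thresholds.

**Corollary 3.5.** *Let $K$ be an infinite dimensional compact convex subset of a Hausdorff locally convex space, and let $\phi:\mathbb N\to\mathbb N$ satisfy $\phi(n)\ge n$ for all $n$.*

- (a) *$K$ has an admissible subset with $N_D\le\phi$ if and only if $\liminf\phi(n)/n>1$.*
- (b) *$K$ has a freely admissible subset with $N_D\le\phi$ if and only if $\phi(n)/n\to\infty$.*

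*For metrizable $K$, both equivalences remain true if $D$ is required to be $\sigma$-compact.*

*Proof.* Necessity follows from Theorem 3.4(b) and (c). Sufficiency in (b) is Theorem 3.2. For (a), choose $m$ so large that $\phi(n)\ge(1+1/m)n$ for all $n\ge m$. Then $n+\lfloor n/m\rfloor\le\phi(n)$ for every $n$, and Theorem 3.1 applies. ∎

**Remark 3.6.** By Theorem 3.4(c), the sets of Theorem 3.1 are not freely admissible. On these sets, hypothesis (ii) is therefore needed even to obtain the equilibrium condition for $y\in D$. By Theorem 3.4(a), no set as in Theorem 3.1 or 3.2 can be countable.

## 4. Dense Sets and the Strong Vector Equilibrium Problem

Let (i′)–(iv′) denote conditions (i)–(iv) with strong $C$-upper semicontinuity in place of $C$-upper semicontinuity, and with $-C\setminus\{0\}$ in place of $-\operatorname{int}C$. László [12, Theorem 4.1] proved that they imply the solvability of (1.2) when $D$ is self-segment-dense. Here the assumption on $D$ cannot be weakened, whatever the dimension of $K$.

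**Theorem 4.1.** *Let $D$ be dense in a nonempty compact convex subset $K$ of a Hausdorff locally convex space. If $D$ is not self-segment-dense, then there is $f:K\times K\to\mathbb R^2$ satisfying (i′)–(iv′) for $C=\mathbb R^2_+$ such that (1.2) has no solution.*

*Proof.* There are $a,b\in D$ such that a nonempty open subsegment of $[a,b]$ misses $D$. We can therefore choose a continuous affine function $\ell$ with
$$\ell(a)\le-1,\qquad\ell(b)\ge1,\qquad|\ell|\ge1\text{ on }D\cap[a,b].$$
Let $\rho(y)$ be the distance from $y\in K$ to $[a,b]$ in the norm with unit ball $K-K$. The function $\rho$ is convex, takes values in $[0,1]$, and vanishes exactly on $[a,b]$. Put $R=\max_K|\ell|$ and
$$h(x,y)=\begin{cases}-1+\max\{\ell(y),0\},&\ell(x)\ge1,\\-1,&|\ell(x)|<1,\\-1+\max\{-\ell(y),0\},&\ell(x)\le-1,\end{cases}\qquad f(x,y)=\begin{cases}(\rho(y),h(x,y)),&y\in D,\\(1,R),&y\notin D.\end{cases}$$

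A map $F$ with $F(u)\in F(x)-C$ for all $u$ near $x$ is strongly $C$-upper semicontinuous at $x$, because $k+C\subseteq C\setminus\{0\}$ for $k\in C\setminus\{0\}$. Every $x$ has a neighbourhood on which $h(\cdot,y)\le h(x,y)$, which gives (i′). All values of $f$ lie in $(1,R)-C$, which gives (ii′). The functions $\rho$ and $h(x,\cdot)$ are convex, which gives (iii′).

If $x\in D\setminus[a,b]$, the first coordinate of $f(x,x)$ is positive. If $x\in D\cap[a,b]$, then $f(x,x)=(0,|\ell(x)|-1)\in C$. So (iv′) holds.

Finally, $f(x,a)=(0,-1)$ when $\ell(x)>-1$, and $f(x,b)=(0,-1)$ when $\ell(x)\le-1$. Thus no $x\in K$ solves (1.2). ∎

**Remark 4.2.** In an infinite dimensional $K$, a dense set with at most two points on each line can therefore support the existence theorem for the weak problem, by Theorem 3.1 with $m=3$. The theorem for the strong problem requires infinitely many points of $D$ on every line that contains two of them.

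## 5. Applications

Admissible sets can replace self-segment-dense ones whenever Theorem 1.1 is applied directly to the pair $(K,D)$. We record the consequence for the weak vector variational inequality of Minty type treated in [12, Section 5.2]. Let $L(X,Z)$ be the space of continuous linear operators from $X$ to $Z$.

**Theorem 5.1.** *Let $K$ and $D$ be as in Theorem 3.1, let $C\subseteq Z$ be a convex pointed cone with nonempty interior, and let $F:K\to L(X,Z)$. Suppose that the map $y\mapsto F(y)(y-x)$ is $C$-upper semicontinuous at every point of $K\setminus D$ for each $x\in K$, and is $C$-convex on $D$ for each $x\in D$. Then some $x_0\in K$ satisfies*
$$F(y)(y-x_0)\notin-\operatorname{int}C\quad\text{for all }y\in K.$$

*Proof.* The map $f(x,y)=F(y)(y-x)$ is continuous in $x$ and vanishes on the diagonal. As usual $Z\ne\{0\}$, so $0\notin\operatorname{int}C$, and (i) and (iv) hold. Conditions (ii) and (iii) are assumed, and $D$ is admissible. ∎

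Since any $m$ points of $D$ are affinely independent, the convexity hypothesis here imposes no condition on combinations of fewer than $m$ points.
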